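# On the exponential worst-case complexity of a barrier algorithm for linearly constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Practical barrier methods reduce the barrier parameter by the rule $\mu_{k+1}=\min\{\kappa_\mu\mu_k,\mu_k^{\theta_\mu}\}$, with $\theta_\mu>1$, in order to converge quickly. We study the worst-case cost of this rule in the feasible line-search method of Birgin, Gardenghi, Martínez, and Santos, whose main ingredients are those of Ipopt. For every $\theta_\mu\in(1,2)$, and under mild conditions on the other parameters that include their default values, we construct linear programs with $N$ variables and data of polynomial size on which the method needs $2^{\Omega(N)}$ iterations and objective function evaluations. The method starts on the central path, arithmetic is exact, and the required tolerance has $O(N^4)$ bits. With the rule $\mu_{k+1}=\kappa_\mu\mu_k$, the same method solves the same problems, from the same point and to the same tolerance, in $O(N^5)$ iterations.

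**Keywords** Barrier methods · Linear programming · Worst-case complexity · Fraction-to-the-boundary rule · Klee–Minty cube

**Mathematics Subject Classification** 65K05 · 90C05 · 90C51 · 90C60

## 1 Introduction

Every implementation of the barrier method of Fiacco and McCormick (1968) must decide how fast the barrier parameter goes to zero. Complexity theory suggests dividing it by a constant, which gives a polynomial method for linear programming (Gonzaga 1991; Nesterov and Nemirovskii 1994). Local theory shows that it may decrease superlinearly near a regular solution (Byrd et al. 1998). Following the second suggestion, Ipopt (Wächter and Biegler 2006) uses

$$\mu_{k+1}=\min\{\kappa_\mu\mu_k,\ \mu_k^{\theta_\mu}\} \tag{1}$$

from the first iteration on. It combines this rule with steps that cover a fraction $1-\mu_k$ of the distance to the boundary.

Birgin et al. (2021) used the same ingredients in a feasible method for linearly constrained problems with expensive objective functions. They proved global convergence, but gave no bound on the number of evaluations. In this paper, we examine that number for the simplest problem to which their method applies:

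$$\text{Minimize } c^Tx \ \text{ subject to } Ax=b \text{ and } x\ge 0, \tag{2}$$

where $x\in\mathbb R^N$ and $A$ has full row rank.

The classical bound on the number of Newton steps per subproblem is linear in the ratio $\mu_{k-1}/\mu_k$ (see Boyd and Vandenberghe 2004, §11.5). Under (1), this ratio is exponential in the number of digits required, and the bound is usually regarded as very pessimistic. Upper bounds for other line-search barrier methods were recently given by Hamad and Hinder (2026).

The known lower bounds do not settle the matter. Those of Powell (1993) and Todd and Ye (1996) are polynomial. The examples of Deza et al. (2008) have exponentially many constraints, and those of Allamigeon et al. (2018, 2022) have coefficients with exponentially many digits, so the resulting bounds are also polynomial in the size of the data. Megiddo and Shub (1989) showed that interior trajectories may follow the edges of the cube of Klee and Minty (1972), provided that they start close enough to the boundary. The failure found by Wächter and Biegler (2000) relies on infeasible iterates and nonlinear constraints.

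We prove that, with rule (1), the method needs exponentially many iterations on linear programs of polynomial size, even when it starts exactly on the central path (Theorem 2). The proof covers the complete iteration, including backtracking, the dual step size, and the safeguard on the multipliers. Since the method is polynomial on these problems when $\mu_{k+1}=\kappa_\mu\mu_k$ (Theorem 1), the barrier update is responsible for the loss.

A Klee–Minty cube alone does not suffice for our argument. The barrier pushes the iterates away from every facet with negative reduced cost within polynomially many steps, whereas the long path must stay on such facets for exponentially many. We split each facet into two nearly parallel pieces and force the method to exchange them repeatedly. The construction is in the spirit of the deformed products of Amenta and Ziegler (1999). The idea of repeatedly withdrawing a pending improvement appears in lower bounds for history-based pivot rules (Avis and Friedmann 2017).

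The paper has four more sections. Section 2 states the method and proves the upper bound. Section 3 defines the linear programs, and Sect. 4 analyzes the method on them. Section 5 discusses the scope of the results.

**Notation** We denote by $\mathcal F$ the feasible set of (2) and by $\mathcal F_0$ the set of its positive points. Let $B(x)=-\sum_i\log x_i$ and $\varphi_\mu(x)=c^Tx+\mu B(x)$. The central point for $\mu$ is the triple $(x,\lambda,z)$ with $x\in\mathcal F_0$, $c+A^T\lambda=z$, and $x_iz_i=\mu$ for all $i$. The gap of $x$ is $c^Tx-\min_{\mathcal F}c^Tx$.

## 2 The barrier method for linear programs

Define
$$E_\mu(x,\lambda,z)=\max\{\|c+A^T\lambda-z\|_\infty,\ \max_i|x_iz_i-\mu|\}.$$
For problem (2) no inertia correction is ever needed, and Algorithms 1 and 2 of Birgin et al. (2021) read as follows.

**Algorithm 1 (outer iterations).** For $k=0,1,\dots$, stop if $E_0(x^k,\lambda^k,z^k)\le\varepsilon_{\rm tol}$. Otherwise, obtain $(x^{k+1},\lambda^{k+1},z^{k+1})$ by applying Algorithm 2 with $\mu=\mu_k$ from the current point, and compute $\mu_{k+1}$ by (1).

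**Algorithm 2 (inner iterations).** Let $\tau=\max\{\tau_{\min},1-\mu\}$. While $E_\mu(x,\lambda,z)>\kappa_\varepsilon\mu$, execute these steps.

1. Compute $d$ and $\hat\lambda$ such that $Ad=0$ and $\hat z:=c+A^T\hat\lambda$ satisfies $\hat z_i=(\mu-z_id_i)/x_i$ for all $i$.
2. Let $\alpha_{\max}$ be the largest $\alpha\le1$ such that $x+\alpha d\ge(1-\tau)x$.
3. If $\hat z\ge0$, set $\alpha_z=1$. Otherwise, let $\alpha_z$ be the largest number in $(0,1]$ such that $z_i+\alpha_z(\hat z_i-z_i)\ge(1-\tau)z_i$ whenever $d_i>0$.
4. Let $\alpha$ be the first of $\alpha_{\max},\alpha_{\max}/2,\dots$ such that $\varphi_\mu(x+\alpha d)\le\varphi_\mu(x)+\gamma\alpha\nabla\varphi_\mu(x)^Td$.
5. Set $x\leftarrow x+\alpha d$, $\lambda\leftarrow\hat\lambda$, and $z\leftarrow z+\alpha_z(\hat z-z)$. Then project each $z_i$ onto $[\mu/(\kappa x_i),\kappa\mu/x_i]$.

Each inner iteration evaluates the objective function at least once. We work under two assumptions.

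**Assumption 1** The parameters are fixed, with $\mu_0\in(0,1]$, $\kappa_\varepsilon>0$, $\kappa_\mu,\tau_{\min}\in(0,1)$, and $\theta_\mu\in(1,2)$. The numbers $\kappa>1$ and $\gamma\in(0,1/2)$ are rational.

**Assumption 2** We have $\mathcal F\subseteq[0,1]^N$ and $\mathcal F_0\ne\emptyset$, and the method starts at the central point for $\mu_0$.

The default values $\mu_0=0.1$, $\kappa_\varepsilon=10$, $\kappa_\mu=0.2$, $\tau_{\min}=0.99$, $\theta_\mu=1.5$, $\kappa=10^{10}$, and $\gamma=10^{-4}$ satisfy Assumption 1. Implicit constants depend only on these parameters.

Put $\xi_i=d_i/x_i$, and call $\omega_i=x_iz_i/\mu$ the *weight* of constraint $i$. Step 5 ensures that $\omega_i\in[1/\kappa,\kappa]$. Step 1 gives

$$x_i\hat z_i/\mu=1-\omega_i\xi_i \quad\text{and}\quad \nabla\varphi_\mu(x)^Td=-\mu\sum_i\omega_i\xi_i^2. \tag{3}$$

Therefore, Step 4 accepts $\alpha$ if and only if

$$\sum_i\Theta_i\ge0,\quad\text{where}\quad \Theta_i=(1-\gamma)\alpha\omega_i\xi_i^2-\alpha\xi_i+\log(1+\alpha\xi_i). \tag{4}$$

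**Lemma 1** *Suppose that $\mathcal F\subseteq[0,1]^N$, $x\in\mathcal F_0$, $z\ge0$, and $E_\mu(x,\lambda,z)\le\kappa_\varepsilon\mu$. Then the gap of $x$ is at most $(1+2\kappa_\varepsilon)N\mu$.*

*Proof* If $x^*$ is a solution, then $c^T(x-x^*)\le z^Tx+\|c+A^T\lambda-z\|_\infty\|x-x^*\|_1$. □

The next result adapts the classical long-step argument to Algorithm 2.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and replace (1) by any decreasing positive sequence. Then subproblems $0,\dots,K$ require $O(N\sum_{k=1}^K\mu_{k-1}/\mu_k)$ inner iterations. In particular, if $\mu_{k+1}=\kappa_\mu\mu_k$ and $\varepsilon_{\rm tol}\le1/2$, the method stops after $O(N\log(1/\varepsilon_{\rm tol}))$ inner iterations.*

*Proof* Subproblem 0 requires no iteration. In any other subproblem, consider an iteration after the first one, so that the weights lie in $[1/\kappa,\kappa]$.

Condition (4) holds if $\alpha\|\xi\|\le1/2$ and $\alpha\le(1-\gamma)/\kappa$. By (3), the iteration then decreases $\varphi_\mu/\mu$ by at least a constant times $\|\xi\|^2/(1+\|\xi\|)$. If $\|\xi\|$ is below a suitable constant, (3) gives $\alpha_z=1$, the projection in Step 5 is inactive, and the new point satisfies the stopping test. Hence every iteration of a subproblem, except the first and the last, decreases $\varphi_\mu/\mu$ by at least a positive constant.

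By Lemma 1, the total decrease in subproblem $k$ is at most
$$O(N\mu_{k-1}/\mu_k)+B(x^k)-B(x^{k+1}).$$
The barrier terms telescope. Since $x^0$ minimizes $\varphi_{\mu_0}$,
$$B(x^0)-B(x^{K+1})\le c^T(x^{K+1}-x^0)/\mu_0=O(N).$$
This proves the first claim. The second follows because $E_0\le(1+\kappa_\varepsilon)\mu_k$ at the end of subproblem $k$. □

## 3 A family of linear programs

We first fix a recursion that will describe how the method leaves a facet. Let $\psi(\delta)=\log(1+\delta)-\gamma\delta$. This concave function is positive on an interval $(0,\delta^*)$, with $\delta^*>1$, and negative beyond it. The number $\delta^*$ is irrational, because the logarithm of a rational number greater than one is irrational.

For $\Omega\in[1/\kappa,\kappa]$, let $\bar\alpha(\Omega)$ be the first $\alpha\in\{1,1/2,\dots\}$ such that $\psi(\alpha/\Omega)\ge0$. Put $\alpha_0=\bar\alpha(1/\kappa)$ and $\rho=1+\alpha_0\kappa$. Starting from $P_0=1/(8\kappa^3)$ and $\Omega_0=1/\kappa$, define

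$$P_{i+1}=P_i\big(1+\bar\alpha(\Omega_i)\kappa(1+P_i)\big),\qquad 
\Omega_{i+1}=\Pi\Big(\big(\Omega_i+\bar\alpha(\Omega_i)\big)\frac{\kappa P_i}{1+\kappa P_i}\Big), \tag{5}$$

where $\Pi$ is the projection onto $[1/\kappa,\kappa]$. All these numbers are rational, so equality never occurs in the test that defines $\bar\alpha(\Omega_i)$.

Since $P_i\to\infty$, there is $i_0$ such that $P_i\ge4$, $\Omega_i\ge1$, and $\bar\alpha(\Omega_i)=1$ for all $i\ge i_0$. For these indices, $P_{i+1}$ is within a constant factor of $P_i^2$.

Extend the sequence to negative indices by $P_{i+1}=P_i(1+\alpha_0\kappa(1+P_i))$, with $P_i>0$. Then $\rho^iP_{-i}$ converges to some $P_*>0$.

Let $n$ be a large even integer. We choose the following quantities.

- $J=O(\log n)$ is the first index such that $P_J\ge2^{n^4}$, and $t$ is the power of $\rho$ such that $P_J\le t^3<\rho^3P_J$.
- $\Lambda=\rho^n$ and $\eta=\Lambda^{-(n+1)}$.
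- $K$ is the first index such that $\mu_{K-1}\ge t^{20}\mu_K$. From now on, $\mu=\mu_K$. By (1), $K=O(\log n)$, $\log(1/\mu)=O(n^4)$, and $\mu\le t^{-20}$.
- $\bar\mu\in[\mu/2,2\rho\mu]$ is a rational number with $O(n^4)$ bits that equals $(1+O(1/n))P_*$ times an integer power of $\rho$.
- $C_j=\bar\mu t^{14}\eta^{-j}$, $h_j=t^{-9}\eta^{3j}$, and $a_j=1-\Lambda^{-j}$.

The variables are $s$, $q$, and $y_j,w_j,u_j$ for $j=1,\dots,n$. Put $y_0=0$ and
$$V=\frac{1-s}{\eta}+\sum_{j=1}^n(1-w_j).$$
The problem is to minimize

$$-C_{n+2}\,s+C_{n+1}\,q+C_n\,y_n+\bar\mu t^{11}\sum_{j=1}^n(w_j+u_j) \tag{6}$$

subject to the following constraints, for $j=1,\dots,n$:

$$\begin{array}{lll}
O_j^\sigma: & 1-\eta y_{j-1}-\sigma y_j\ge0, & \sigma=\pm1,\\
I_j^\sigma: & 1-\eta y_{j-1}-\sigma y_j-h_j(V-a_j)\ge0, & \sigma=\pm1,\\
W_j^\sigma: & w_j-\sigma y_j+|\sigma|t^{-9}\ge0, & \sigma=0,\pm1,\\
U_j^\sigma: & u_j-\sigma y_j+|\sigma|t^{-10}\ge0, & \sigma=0,\pm1,\\
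S: & 1+2\eta^2y_n-s\ge0, &\\
Q^0,\ Q^1: & q\ge0,\quad q-s\ge0, &
\end{array} \tag{7}$$

and the bounds

$$y_j\le2,\quad w_j\le t^4\eta^{-j},\quad u_j\le t^4\eta^{-n-j},\quad s\ge-3,\quad q\le\tfrac32\eta^{-2}. \tag{8}$$

There are $N=13n+5$ constraints. Their slacks, divided by $t^5$, are the variables of a problem of the form (2) with $\mathcal F\subseteq[0,1]^N$ and rational data of size polynomial in $n$. This scaling affects only the stopping tests, so below $x_i$ denotes the unscaled slack of constraint $i$.

The constraints $O_j^\sigma$ describe a Klee–Minty cube. The constraint $I_j^\sigma$ is tighter than $O_j^\sigma$ exactly when $V>a_j$, and we call each of them the *twin* of the other. Along the path of the method, $V$ will be close to 0 at the vertices of the cube and close to 1 at the midpoints of its edges. Thus, traversing an edge exchanges each of the facets that contain it with its twin, and then exchanges them back. The variables $u_j$ delay the method at the midpoint for the right amount of time, and $s$ and $q$ start the process.

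We write $a\approx b$ if $a/b=t^{o(1)}$, and $a\lesssim b$ if $|a|\le t^{o(1)}b$. A quantity is *negligible* if it is $\lesssim t^{-1}$. Note that $\eta^{O(n)}\approx1$ and $\bar\mu\approx\mu$, and that $n^{O(1)}\eta$ is exponentially small in $n$.

## 4 Worst-case complexity

Throughout this section, Assumption 1 holds, $n$ is sufficiently large, and $\varepsilon_{\rm tol}\in[\mu/4,\mu/2]$. Algorithm 1 is applied to (6)–(8) from the central point for $\mu_0$. We first show that it does almost nothing before subproblem $K$.

**Lemma 2** *Algorithm 1 reaches subproblem $K$. After the first iteration of this subproblem, all slacks agree, up to a relative error $n^{O(1)}\eta$, with those of the point*
$$y_j=\frac{4-\sqrt{21}}5,\quad w_j=\tfrac34t^4\eta^{-j},\quad u_j=\tfrac34t^4\eta^{-n-j},\quad s=-1,\quad q=\eta^{-2}. \tag{9}$$
*Moreover, at every feasible point with $y_n\le-1/10$, the gap is at least $C_n/20$ and the stopping test of subproblem $K$ fails.*

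*Proof* Let $\|g\|_x^*=\max\{g^Td: Ad=0,\ \sum_i(d_i/x_i)^2\le1\}$ and $\nu(x)=\|\nabla B(x)\|_x^*$. The ellipsoid in this definition, centered at $x$, lies in $\mathcal F$. The objective varies by $\lesssim\mu t^{15}$ on $\mathcal F$. Hence $\|c\|_x^*\le t^{-4}\mu_{K-1}$ for all $x\in\mathcal F_0$, and $\nu(x^0)\le t^{-4}$.

Suppose that subproblem $k\le K$ performs an iteration from a point with $\nu=o(1)$ and with all $x_iz_i\in[\mu'/2,2\mu']$, where $\mu'\ge\max\{\mu_k,\mu_{K-1}\}$. Step 1 gives
$$\|\xi\|\le2(\|c\|_x^*+\mu_k\nu)/\mu'=O(\nu+t^{-4}).$$
Whatever the value of $\alpha$, the new value of $\nu$ is $O(\nu+t^{-4})$.

If $k<K$, we also have $x_i\hat z_i=(1+o(1))\mu_k$. Then $\alpha_z=1$, the projection is inactive, and the subproblem ends after this iteration. By induction, $x_iz_i\ge\mu_{K-1}/2$ until subproblem $K$ starts. So Algorithm 1 does not stop, and subproblem $K$ performs an iteration. After it, $\nu\le O(1)^Kt^{-4}\lesssim t^{-4}$.

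The point (9) is strictly feasible. It minimizes the separable function obtained from $B$ by dropping terms whose relative size in each slack is $O(\eta)$, and it has $\nu\le n^{O(1)}\eta$. A point with $\nu<1$ lies within local distance $\nu/(1-\nu)$ of the minimizer of $B$ (Nesterov 2004, Thm. 4.1.13). The first claim follows.

Constraints $Q^1$ and $S$ show that (6) is at least $C_{n+1}-C_{n+2}-(1-2\eta)C_ny_n$ on the feasible set. The feasible point $y=0$, $w_j=u_j=s=q=1$ has value $C_{n+1}-C_{n+2}+2n\bar\mu t^{11}$. Comparing these values bounds the gap, and Lemma 1 completes the proof. □

The remaining iterations that we examine belong to subproblem $K$, where $\tau=1-\mu$. All of them will have $y_n\le-1/10$, so we may disregard the stopping test.

A *frame* is a set of $3n+2$ constraints whose slacks are affine coordinates for the problem. In these coordinates, the objective is ${\rm const}+\sum_ir_ix_i$, and any other slack is $x_b={\rm const}+\sum_iT_{bi}x_i$. The index $i$ ranges over the frame and $b$ over its complement. Define
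$$v_i=r_ix_i/\mu\quad\text{and}\quad G_{bi}=T_{bi}x_i/x_b.$$
Step 1 of Algorithm 2 is equivalent to

$$\omega_i\xi_i=1-v_i+\sum_bG_{bi}(1-\omega_b\xi_b),\qquad \xi_b=\sum_iG_{bi}\xi_i. \tag{10}$$

Eliminating the $\xi_b$ gives a symmetric system whose matrix $M$ satisfies $M\succeq I/\kappa$.

In each frame we single out an *entering* constraint $e$ with $r_e<0$, and we put
$$p=-v_e,\qquad \bar v=1+\max_{i\ne e}|v_i|,\qquad m=\max_{b,\ i\ne e}|G_{be}G_{bi}|.$$
The *edge* is the ray along which $x_e$ increases while the other frame slacks stay fixed. A frame constraint is *settled* if $v_i=1+o(1)$ and $\omega_i=1+o(1)$.

**Lemma 3** *Suppose that all entries of $G$ are $O(1)$.*

*(a) (Pivot.) Suppose that the first constraint reached along the edge is $l$, when $x_e$ has increased by $gx_e$. Suppose that $g/p$ is negligible and that $\vartheta:=g(\bar v/p+m)=O(\eta)$. Suppose also that relative changes $n^{O(1)}\vartheta$ in the other frame slacks alter neither $l$ nor, up to a factor $1+o(1)$, the value of $g$. Then the iteration multiplies $x_l$ by $\mu$ and sets $\omega_l=1/\kappa$. It changes the slack and the weight of each frame constraint $i\ne e$ by a relative amount $n^{O(1)}\vartheta$.*

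*(b) (Full step.) Suppose that $p\ge t$, and that $mp$ and all $G_{bi}$ with $i\neq e$ are negligible. Suppose that each frame constraint $i\ne e$ is settled or has $v_i=o(1)$. Suppose also that no slack is halved along the edge when $x_e$ is multiplied by $t^{o(1)}p$. Then $\alpha=1$ and the new value of $p$ is $\approx p^2$. Settled constraints remain settled, and the other frame slacks $x_i$, $i\ne e$, are multiplied by factors between $1$ and $O(1)$.*

*Proof* Let $\hat\xi=(1+p+\sum_bG_{be})/M_{ee}=pn^{\pm O(1)}$. The vector with $\hat\xi$ in position $e$ and zeros elsewhere satisfies equation $e$ of (10). It leaves residuals $n^{O(1)}(\bar v+mp)$ in the other equations. Hence

$$|\xi_e-\hat\xi|+\max_{i\ne e}|\xi_i|\le n^{O(1)}(\bar v+mp). \tag{11}$$

In both cases $\xi_e=(1+o(1))\hat\xi$ is large. By (3), $\hat z_e<0$ and $\alpha_z=O(1/\xi_e)$. So the dual step changes any $z_i$ by a relative amount $O((1+|\xi_i|)/\xi_e)$.

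In case (a), $g$ is bounded away from zero because $G=O(1)$. By (11), a step of size $O(g/\xi_e)$ changes the other frame slacks by relative amounts $n^{O(1)}\vartheta$. Thus $l$ is the first constraint reached along $d$, and $\alpha_{\max}=(1+o(1))g/\xi_e$ is negligible.

Let $\delta=\alpha_{\max}\xi$. Then $\|\delta\|\ge1/2$ and $1+\delta_i\ge\mu$ for all $i$. The sum in (4) is at least
$$\frac{\|\delta\|^2}{2\kappa\alpha_{\max}}-N\Big(\|\delta\|+\log\frac1\mu\Big)>0,$$
so $\alpha_{\max}$ is accepted. The bound on the dual step gives the claim about the frame weights. Since $|\xi_l|=O(\xi_e)$, the weight of $l$ before the projection is $O(\mu)$, and so $\omega_l=1/\kappa$ after it.

In case (b), (10) and (11) show that $\omega_i\xi_i-(1-v_i)$ is negligible for $i\ne e$. Hence $\alpha_{\max}=1$. For $\alpha=1$, the term $\Theta_e\approx p^2$ dominates the other terms of (4), which are at least $-n^{O(1)}p$. The conclusions follow. □

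After a pivot we say that $l$ has been *pinned*. If its previous slack was $X$, then $v_l=r_lX$, and this remains true up to a factor $1+o(1)$ during $O(n)$ further pivots in which $l$ stays in the frame. Here $r_l$ refers to the current frame. Thus a recently pinned constraint has a tiny $v_l$ and cannot be released at once. The next lemma describes the resulting delay.

**Lemma 4** (Wait) *Suppose that the following conditions hold in some frame.*

1. *We have $\omega_e=(1+o(1))/\kappa$ and $p\le t^{-1}$. Moreover, $p$ equals $(1+o(1))\bar\mu$ times an integer power of $\rho$.*
2. *Every other frame constraint is settled, or is* slow*, meaning that $|v_i|\le p/\sqrt\Lambda$, or is* fast*, meaning that $p\sqrt\Lambda\le v_i\le1/n$. At least $n/3$ constraints are slow.*
3. *With $O(1)$ exceptions, the slow and fast constraints have weight $(1+o(1))/\kappa$, and the values $v_i$ of the fast ones differ pairwise by factors of at least $\sqrt\Lambda$.*
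4. *All ratios $T_{bi}\tilde x_i/x_b$ are negligible, where $\tilde x_e=\mu t^3/|r_e|$, $\tilde x_i=x_i/p$ for slow constraints, and $\tilde x_i=\mu/r_i$ for the others.*

*Then, after $O(n^4)$ iterations, $x_i\approx\tilde x_i$ for all frame constraints. In particular, $p\approx t^3$. The settled and fast constraints are then settled, and the slow ones have $v_i=o(1)$.*

*Proof* We verify by induction that $x_i\lesssim\tilde x_i$ at all iterations, that $v_i\le1+o(1)$, and that $p\lesssim t^{3/2}$ before the last step. Under these bounds, $(1+p)x_e\lesssim\tilde x_e$. By condition 4, the vector with components $(1-v_i)/\omega_i$ leaves a negligible residual in (10). Therefore, up to negligible errors,

$$\omega_i\xi_i=1-v_i,\qquad x_i\hat z_i/\mu=v_i,\qquad \xi_b=0. \tag{12}$$

In particular, $\alpha_{\max}=1$, and the constraints outside the frame affect neither $\alpha$ nor $\alpha_z$. The most negative $v_i$ is $-p$, so $1-\alpha_z\le\kappa p$ up to a negligible error. When $p$ is bounded away from zero, $e$ determines $\alpha_z$, and $1-\alpha_z=\kappa p/(1+\kappa p)+o(1)$.

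A constraint with $v_i=o(1)$ contributes $\psi(\alpha/\omega_i)+o(1)$ to (4). While $p$ is bounded, its new weight is

$$\Pi\big((1-\alpha_z)(\omega_i+\alpha)\big)+o(1). \tag{13}$$

A settled constraint contributes $o(1)$ to (4). We distinguish three stages.

*Stage 1: until $p$ reaches $(1+o(1))P_0$.* We claim that $\alpha=\alpha_0$ in this stage. By the choice of $P_0$, the argument of $\Pi$ in (13) is below $1/(2\kappa)+o(1)$. So $e$ and all constraints with $|v_i|\le1/n$ have weight exactly $1/\kappa$ after each step. From the second step on, their slacks grow by the factor $\rho(1+O(|v_i|))$, up to negligible errors.

Consider a fast constraint once $v_i>1/n$. Its multiplier moves toward $r_i$, and $z_i\ge(1-o(1))r_i$ is preserved by Step 5. By (12), $v_i$ increases by $\alpha_0(v_i/\omega_i)(1-v_i)$. Thus it stays below $1+o(1)$ and approaches 1 geometrically. Since $\alpha_z\ge1/2$, the ratio $z_i/r_i$ also approaches 1 geometrically. Within $O(\log n)$ steps, the constraint is settled, with errors $O(1/n)$.

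By condition 3, only $O(1)$ constraints undergo this transition at any time. By condition 2, all transitions finish before the stage ends. The same two contractions reduce the errors of the constraints that were already settled to $O(1/n)$. These errors do not grow in the later stages, beyond negligible amounts.

Consequently, the sum in (4) equals $D\psi(\alpha\kappa)+o(n)$ for some $D\ge n/3-O(1)$. Since $\psi(\alpha\kappa)\neq0$, backtracking selects $\alpha_0$, as claimed. Hence $p$ is multiplied by $1+\alpha_0\kappa(1+p)$, up to a negligible error after the first step.

By condition 1 and the choice of $\bar\mu$, initially $p=(1+o(1))P_{-i}$ for some $i=O(n^4)$. The logarithmic derivative of the map $P\mapsto P(1+\alpha_0\kappa(1+P))$ lies in $[1,1+P]$, and $\sum_iP_{-i}<\infty$. So $p=(1+o(1))P_0$ after $i$ steps.

*Stage 2: the next $i_0$ steps.* All slow constraints have the same weight, up to $o(1)$, and they again decide the sign of (4). The weight of $e$ is reset to $1/\kappa$ at each step, because $e$ determines $\alpha_z$. There are no ties in (5), so (12) and (13) show that $p$ and the common weight follow $(P_i,\Omega_i)$ up to $o(1)$.

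*Stage 3: the next $J-i_0$ steps.* Now $\alpha_z\le1/5+o(1)$, so the slow weights remain at least $1-o(1)$. For $\alpha=1$, each slow constraint contributes at least a positive constant to (4), and $\Theta_e\ge0$. Thus $\alpha=1$, and $p$ follows (5) up to negligible relative errors. At each step, the error in $\log p$ at most doubles, apart from a negligible term, while $\log P_i$ at least doubles. Therefore $\log p=(1+o(1))\log P_i$, and finally $p\approx P_J\approx t^3$.

In Stage 1, the slow slacks grow by the same total factor as $x_e$, up to a constant. In the other $O(\log n)$ steps they grow by a total factor $n^{O(1)}$. Hence they end at $\approx\tilde x_i$, with $|v_i|\le n^{O(1)}/\sqrt\Lambda$. This also closes the induction. □

We now follow the method from the point described in Lemma 2.

**Lemma 5** *The next $3n+2$ iterations are pivots. They pin, in this order,*
$$U_n^{-1},\dots,U_1^{-1},\ W_n^{-1},\dots,W_1^{-1},\ Q^0,\ Q^1,\ I_n^{-1},\dots,I_1^{-1}.$$
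*Up to constant factors, the slacks before pinning are the corresponding upper bounds in (8) for the $U_j^{-1}$ and $W_j^{-1}$, and 1 for $Q^1$ and the $I_j^{-1}$. For $Q^0$, the slack before pinning is $(1+o(1))\eta^{-2}$.*

*Proof* Start with the frame formed by the bounds (8). Let the bounds on $u_n,\dots,u_1,w_n,\dots,w_1,q,s,y_n,\dots,y_1$ enter in turn, each being replaced by the constraint that is pinned. Up to constant factors, the successive values of $\mu p$ are
$$\bar\mu t^{15}\eta^{-2n},\dots,\bar\mu t^{15}\eta^{-1},\ C_{n+3},\ C_{n+2},\ C_n,\dots,C_1.$$
For $j<n$, the variable $y_j$ acquires the cost $(1+o(1))C_j$ when $I_{j+1}^{-1}$ is pinned. Before that, its cost is $\lesssim\mu t^{11}$. Pinned constraints have negligible $v_i$. Hence $\bar v/p=O(\eta)$ at each step.

Inspection of (7) shows that $G=O(1)$ and that each row of $G$ has at most one entry that is not $O(\eta)$. For the twin of a pinned $I_j^{-1}$, this uses the fact that $V=(1+o(1))/\eta$ once $Q^1$ has been pinned. Thus $m=O(\eta)$. Also, $g=O(1)$.

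At (9) we have $y_j<-1/10$ and $s<0$. These inequalities, and $V>a_j$ during the last $n$ steps, identify the first constraint reached, with a margin that Lemma 3(a) does not disturb. Each step changes the other frame slacks by relative amounts $n^{O(1)}\eta$, so the lemma applies throughout. □

From now on, one of the variables $s,y_1,\dots,y_{n/2}$ is *moving*, and each other $y_i$ *rests* on a side $\sigma_i=\pm1$. Besides the entering constraint $e$, the frame contains:

- one of $O_i^{\sigma_i}$ and $I_i^{\sigma_i}$ for each resting $y_i$;
- one constraint $W_i$ and one constraint $U_i$ for each $i$, with superscript $\sigma_i$ if $y_i$ rests;
- the constraint $Q^1$, and also $S$ unless $s$ is moving.

We call such a frame *regular*. There are four kinds.

- In the *initial frame*, $s$ moves and $e=Q^0$.
- In a *vertex frame*, $y_j$ is about to move, $e=O_j^{\sigma_j}$, and no constraint $I_i$ is in the frame.
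- In a *middle frame*, $y_j$ moves and $e$ is a second constraint $W_j$ or $U_j$.
- In a *twin frame*, $e$ is the twin of a frame constraint of a resting variable $y_k$.

Except in vertex frames, $e$ has a *partner* in the frame, namely $Q^1$, the other constraint $W_j$ or $U_j$, or its twin. Once $s$ has stopped, define

$$\bar r_n=-C_n,\qquad \bar r_{i-1}=-\sigma_{i-1}\eta\,\bar r_i, \tag{14}$$

so that $|\bar r_i|=C_i$. The variable $y_n$ will always rest on the side $-1$.

**Lemma 6** *Consider a regular frame in which the slacks other than $x_e$ are $\lesssim t^{-11}$, and those of type $O$ or $I$ are $\lesssim t^{-14}$.*

*(a) We have $V=1-|y_j|+O(n\eta)$ if $y_j$ moves, and $V=(1-s)/\eta+O(n\eta)$ if $s$ moves.*

*(b) In a twin frame, $-r_e$ and the reduced cost of the partner are $\approx\mu t^{23}$. The other reduced costs are $\lesssim\mu t^{14}$.*

*(c) In the other frames, the following values hold up to factors $1+o(1)$. We have $r_e=-C_j$ if $y_j$ moves and $r_e=-C_{n+2}$ if $s$ moves, and the partner has reduced cost $-r_e$. The remaining constraints of types $W$ and $U$ have reduced cost $\bar\mu t^{11}$, while $Q^1$ has $C_{n+1}$ (unless it is the partner) and $S$ has $C_{n+2}$. The constraint $O_i$ or $I_i$ has reduced cost $C_i$ in the initial frame, $\bar r_i$ in a vertex frame, and at most $C_i$ in absolute value in a middle frame.*

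*(d) Call a constraint outside the frame* near *if it is the twin of $e$ in a vertex frame, or of type $W_j$ or $U_j$ in a middle frame. Suppose that $|V-a_i|\approx1$ for each resting $y_i$ whose twin is outside the frame. Suppose also that the other slacks outside the frame, apart from the near ones, are at least $t^{-o(1)}$. Then, for each $b$ that is not near, $G_{bi}\lesssim t^{-5}$ for $i\ne e$ and $G_{be}\lesssim\chi$. Here $\chi=x_e/h_k$ in a twin frame and $\chi=x_e$ otherwise.*

*Proof* Use as temporary coordinates the moving variable and the frame slacks other than $x_e$. A resting variable satisfies
$$y_i=\sigma_i(1-\eta y_{i-1}-x_{O_i})\quad\text{or}\quad y_i=\sigma_i\big(1-\eta y_{i-1}-x_{I_i}-h_i(V-a_i)\big).$$
Each $w_i$ and $u_i$ is determined by $y_i$ and one slack, and $s$ and $q$ are determined similarly. This system is triangular, except for the terms in $h_i\approx t^{-9}$. Hence all variables, and $V$, are affine functions of the coordinates with coefficients $\lesssim1$. Statement (a) follows.

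Substitute these functions into (6). The terms in $h_i$ contribute $\lesssim\mu t^5$ to each cost coefficient, and the variables $w_i$ and $u_i$ contribute $\lesssim\mu t^{11}$. While $s$ moves, the cost of $y_n$ is $(1+o(1))C_n$. Once $S$ is in the frame, it is
$$(1+o(1))\big(C_n-2\eta^2(C_{n+2}-C_{n+1})\big)=-(1+o(1))C_n.$$
The displayed equations for $y_i$ propagate this cost downward as in (14), until the moving variable is reached.

Now replace the moving variable by $x_e$. In a vertex frame, this continues the propagation to the lower indices. In the initial and middle frames, $x_e$ minus the slack of its partner equals plus or minus the moving variable, up to a constant. In a twin frame, this difference is $\pm h_k(V-a_k)$, and the derivative of $V$ with respect to the moving variable is $\approx1$ in absolute value. This gives (b) and (c), with $r_e<0$ when the edge points toward the opposite side of $y_j$, or toward larger $s$. This will always be the case below.

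For (d), the twin of a resting constraint $i$ has slack $x_i+h_i|V-a_i|\approx t^{-9}$. The contribution of $x_i$ to it is a fraction $\lesssim t^{-5}$, and the other coordinates affect it only through $h_iV$. In the remaining rows, the bound on the coefficients suffices. □

Four kinds of moves will be used. We check here that Lemma 3 applies to them. Let $y_j$ move away from the side $\sigma$. In every case, the frame slacks other than $x_e$ make negligible contributions to the slacks that remain positive at the end of the edge. So the first constraint reached is stable in the sense of Lemma 3(a).

*Exchange.* In a twin frame, suppose that $x_e\approx t^{-14}$, that the partner has just been pinned, and that the edge changes $V$ by $\approx1$. There are no near rows. By Lemma 6,
$$p\approx t^9,\quad g\approx t^5,\quad \bar v\lesssim t^3,\quad m\lesssim t^{-10}.$$
Thus $g/p$ and $\vartheta$ are negligible, and the iteration is a pivot.

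*Short pivot.* In a middle frame, suppose that $x_e\approx t^{-11}$ and $\bar v=O(1)$, so that $p\approx t^3$. We need three cases. The table lists, besides $e$, the frame constraints of types $W_j$ and $U_j$, with the partner first.

| $e$ | Other constraints | $\sigma y_j$ moves between | Constraint pinned | $g$ |
|---|---|---|---|---|
| $W_j^\sigma$ | $W_j^0,\ U_j^\sigma$ | $t^{-9}$ and $t^{-10}$ | $U_j^0$ | $\approx t^2$ |
| $U_j^\sigma$ | $U_j^0,\ W_j^0$ | $t^{-10}$ and $-t^{-10}$ | $U_j^{-\sigma}$ | $\approx t$ |
| $U_j^0$ | $U_j^{-\sigma},\ W_j^0$ | $-t^{-10}$ and $-t^{-9}$ | $W_j^{-\sigma}$ | $\approx t^2$ |

The positions hold up to factors $1+o(1)$, and the partner will always have slack $\lesssim t^{-15}$. Each near row has slack $\approx t^{-9}$, except for one row with slack $\approx t^{-10}$ in the last two cases. That row involves only $e$ and its partner. Hence $m\lesssim t^{-4}$, and again the iteration is a pivot.

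*Launch.* Suppose that $x_e\approx t^{-11}$, so that $p\approx t^3$, and that the edge has length $\approx1$. Suppose that the other frame constraints are settled or have $v_i=o(1)$. The frame is the initial one, or a vertex frame, or the middle frame with $e=W_j^0$ in which $W_j^{-\sigma}$ and $U_j^{-\sigma}$ have slacks $\lesssim t^{-15}$.

While $x_e\lesssim t^{-2}$, the rows that are not near contribute $\lesssim t^{-5}x_e\lesssim t^{-7}$ to $m$. The near row of a vertex frame has slack $x_e+h_j(a_j-V)$. Its entry in column $e$ is $O(1)$, and its other entries are $\lesssim t^{-11}$. The near rows of the middle frame have slack at least $\max\{t^{-9},x_e\}/2$, and contribute
$$\lesssim t^{-15}x_e/\max\{t^{-9},x_e\}^2.$$
All near slacks increase along the edge. Thus $m\lesssim t^{-7}$ for each of the values $x_e\approx t^{-11},t^{-8},t^{-2}$.

By Lemma 3(b), two full steps lead to $p\approx t^6$ and then to $p\approx t^{12}$. At that point $g\approx t^2$, and the third iteration is a pivot.

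*Sweep.* By Lemma 6(a) and since $n\eta=o(\Lambda^{-n})$, we have $V<a_1$ near a vertex of the cube and $V>a_n$ near the midpoint of an edge. Suppose that a launch starts on one side of all the numbers $a_i$, and that the resting constraints have slacks $\approx t^{-14}$. The launch ends by pinning the twin of the resting constraint whose $a_i$ is met first. Exchanges then pin the twins of all other resting constraints, in the order of the $a_i$. One more exchange reaches the next constraint beyond them.

In each of these twin frames, $V=a_k$ up to a negligible error. Distinct numbers $a_i$ are at distance $\approx1$ from each other and from the extreme values of $V$, so the hypotheses of Lemma 6(d) hold. The slack of a twin before pinning is $h_i$ times the change in $V$ during that step, up to a factor $1+o(1)$.

We say that the method is *ready at* $(\sigma_1,\dots,\sigma_n)$ if the following conditions hold.

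- (R1) The frame consists of $S$, $Q^1$, and $O_i^{\sigma_i},W_i^{\sigma_i},U_i^{\sigma_i}$ for all $i$.
- (R2) Every $O_i^{\sigma_i}$ was pinned in the last sweep. If $y_i$ was the last variable to move, the previous slack was $\approx1$. Otherwise it was $h_iX_i$, where $t^{-o(1)}\le X_i\le2/\eta$, and $X_i=(1+o(1))\Lambda^{-i}$ if $i\le n/2$.
- (R3) The other frame constraints are settled, with two exceptions. If $y_k$ moved last, then $\bar r_k>0$, and $W_k^{\sigma_k}$ and $U_k^{\sigma_k}$ have slacks $\approx\mu t^{-9}$ and $\approx t^{-15}$. If $s$ moved last, then $S$ has just been pinned from a slack $\approx1$, and $Q^1$ has $t^{-o(1)}\le v_i\le1/n$.

**Lemma 7** *After the iterations of Lemma 5, the method becomes ready at $(-1,\dots,-1)$. Whenever it is ready and the smallest index $j$ with $\bar r_j<0$ satisfies $j\le n/2$, it later becomes ready again with only $\sigma_j$ reversed.*

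*Proof* Lemma 5 ends in the initial frame, with $p=(1+o(1))C_{n+2}\eta^{-2}$. The constraints $I_i^{-1}$ and $Q^1$ are slow. Those of types $W$ and $U$ are fast, with values $\approx\mu t^{15}$ separated by factors of order $1/\eta$ or more. All of them have been pinned, with only pivots since. Lemma 6(d) gives condition 4 of Lemma 4.

After the wait, $x_e\approx t^{-11}$ and the $I_i^{-1}$ have slacks $\approx t^{-14}$. The constraints of types $W$ and $U$ are settled, with slacks $\approx t^{-11}$. A sweep, in which $V$ decreases from about $1/\eta$, pins $O_n^{-1},\dots,O_1^{-1}$ and then $S$. For $i\le n/2$, the step that pins $O_i^{-1}$ changes $V$ by $(1+o(1))\Lambda^{-i}$. The slack of $Q^1$ is now $\mu n^{\pm O(1)}\eta^2/C_{n+2}$, and its reduced cost is $(1+o(1))C_{n+1}$. Thus (R1)–(R3) hold.

Now suppose that the method is ready, and let $\sigma=\sigma_j$. By (R3), $y_j$ did not move last. In particular, $W_j^\sigma$ and $U_j^\sigma$ are settled. We follow the method through four phases.

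*First wait.* Take $e=O_j^\sigma$. By (R2) and Lemma 6(c),
$$p=(1+o(1))\,C_jh_j\Lambda^{-j}=(1+o(1))\,\bar\mu t^5\eta^{2j}\Lambda^{-j}.$$
Since $t$, $\eta$, and $\Lambda$ are powers of $\rho$, condition 1 of Lemma 4 holds.

If $y_i$ did not move last, then $O_i^{\sigma_i}$ has $|v_i|=(1+o(1))\bar\mu t^5\eta^{2i}X_i$. For $i>j$, this constraint is slow. For $i<j$, it has $\bar r_i>0$ and is fast, and these fast values are separated as required. If $y_k$ moved last, then $O_k^{\sigma_k}$ is fast, $W_k^{\sigma_k}$ is slow with $v_i\approx\mu t^2$, and $U_k^{\sigma_k}$ is fast with $v_i\approx t^{-4}$. If $s$ moved last, then $S$ and $Q^1$ are fast.

At least $n/2-1$ constraints are slow. Condition 4 follows from Lemma 6(d) and the estimate for the near row given under *Launch*. After the wait, $x_e\approx t^{-11}$ and all the resting $O_i^{\sigma_i}$ have slacks $\approx t^{-14}$.

*Motion to the midpoint.* A sweep with $V$ increasing pins $I_i^{\sigma_i}$ for all $i\ne j$. Its last step pins $W_j^0$, from a slack $\approx1$. The first two short pivots follow. They pin $U_j^0$ from the slack $(1+o(1))t^{-9}$, and $U_j^{-\sigma}$ from a slack $\approx t^{-10}$.

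*Second wait.* Take $e=U_j^0$, so that
$$p=(1+o(1))\,C_jt^{-9}=(1+o(1))\,\bar\mu t^5\eta^{-j}.$$
Condition 1 holds again. The $n-1$ constraints $I_i^{\sigma_i}$ have $|v_i|=O(C_ih_i)$ and are slow. The partner $U_j^{-\sigma}$ has $v_i\approx p/t$ and is slow. The constraint $W_j^0$ is fast. So is $W_k^{\sigma_k}$, if $y_k$ moved last, because it now has $v_i\approx t^{-3}$. All other frame constraints are settled.

Condition 4 holds because the near slacks are at least of order $t^{-10}$, while all $\tilde x_i\lesssim t^{-11}$. After the wait, $U_j^0$ and $W_j^0$ have slacks $\approx t^{-11}$. The slack of $U_j^{-\sigma}$ is $\approx t^{-15}$, and those of the $I_i^{\sigma_i}$ are $\approx t^{-14}$.

*Motion to the opposite side.* The third short pivot pins $W_j^{-\sigma}$, from a slack $\approx t^{-9}$. Then $W_j^0$ is launched, and a sweep with $V$ decreasing pins $O_i^{\sigma_i}$ for all $i\ne j$. Its last step pins $O_j^{-\sigma}$, which is reached before its twin because $V<a_j$ there.

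For $i\le n/2$ and $i\neq j$, the step that pins $O_i^{\sigma_i}$ starts at $V=a_{i+1}$ or $V=a_{i+2}$, up to a negligible error. In both cases $X_i=(1+o(1))\Lambda^{-i}$. Reversing $\sigma_j$ makes $\bar r_j$ positive. Hence (R1)–(R3) hold again.

The estimates do not deteriorate when the argument is repeated. The values in (R2), and the exceptional slacks in (R3), are produced anew from the geometry of the last edge. The errors of the settled constraints are reduced to $O(1/n)$ in each wait. □

We can now prove the main result.

**Theorem 2** *Suppose that Assumption 1 holds. For every sufficiently large even $n$, there is a problem (2) with $N=13n+5$ variables and rational data of size polynomial in $n$, and there is a tolerance with $\log(1/\varepsilon_{\rm tol})=O(n^4)$, such that the following holds. The feasible set satisfies the conditions of Assumption 2. Started at the central point for $\mu_0$, Algorithm 1 performs at least $2^{n/2}$ inner iterations, in exact arithmetic, at points whose gap exceeds $\varepsilon_{\rm tol}$.*

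*Proof* Consider problem (6)–(8), and apply Lemmas 2, 5, and 7. Associate with each ready state the binary number whose $i$th least significant digit is 1 if and only if $\bar r_i<0$. By (14), all digits are initially 1.

Reversing $\sigma_j$ changes the signs of $\bar r_1,\dots,\bar r_j$ and no others. When $j$ is the position of the lowest nonzero digit, this subtracts one from the number. The first $2^{n/2}-1$ subtractions have $j\le n/2$. By Lemma 7, the method therefore passes through $2^{n/2}$ different ready states.

Throughout these iterations $y_n\le-1/10$. By Lemma 2, the stopping test fails and the gap is at least $C_n/20>\varepsilon_{\rm tol}$. □

Combining the two theorems isolates the effect of the barrier update.

**Corollary 1** *Under Assumption 1, on the problems of Theorem 2, with the same starting point and tolerance, Algorithm 1 needs $2^{\Omega(N)}$ inner iterations and objective function evaluations with rule (1). It needs $O(N^5)$ inner iterations with the rule $\mu_{k+1}=\kappa_\mu\mu_k$.*

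All but $O(\log N)$ of the iterations counted in Theorem 2 belong to subproblem $K$. Since $\log(\mu_{K-1}/\mu_K)=O(N^4)$, we also obtain the following.

**Corollary 2** *Under Assumptions 1 and 2, the number of iterations that Algorithm 2 needs for subproblem $k$ of a linear program is not bounded by any polynomial in $N$, $\log(\mu_{k-1}/\mu_k)$, and the size of the data.*

## 5 Final remarks

We have shown that a barrier update of any fixed order $\theta_\mu\in(1,2)$ can turn a polynomial method into an exponential one. This happens with a linear objective, feasible iterates, and a perfectly centered start. No inertia correction or restoration is involved. Exact centrality is not essential, since the proof of Lemma 2 uses only that $\nu(x^0)\le t^{-4}$ and $x_i^0z_i^0\in[\mu_0/2,2\mu_0]$.

The result concerns Algorithms 1 and 2 in exact arithmetic. It is not a statement about the Ipopt code, which also has a filter, scaling, and a lower bound on the barrier parameter. Very small tolerances are necessary for the phenomenon: for a fixed tolerance, Theorem 1 gives $O(N)$ iterations under Assumption 2 even with rule (1). We have not tried to minimize the $O(N^4)$ bits that the construction uses, and we do not know whether $O(N)$ bits would suffice.

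Theorem 1 also indicates a protection. If $\mu_{k-1}/\mu_k$ is kept between a constant greater than one and a polynomial in $k$ and $N$, then the method is polynomial under Assumption 2. The choice $\mu_k=\mu_{k-1}/(k+1)$ meets this requirement and still drives the barrier parameter to zero Q-superlinearly.

## References

Allamigeon X, Benchimol P, Gaubert S, Joswig M (2018) Log-barrier interior point methods are not strongly polynomial. SIAM J Appl Algebra Geom 2(1):140–178

Allamigeon X, Gaubert S, Vandame N (2022) No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186

Amenta N, Ziegler GM (1999) Deformed products and maximal shadows of polytopes. Contemp Math 223:57–90

Avis D, Friedmann O (2017) An exponential lower bound for Cunningham's rule. Math Program 161:271–305

Birgin EG, Gardenghi JL, Martínez JM, Santos SA (2021) On the solution of linearly constrained optimization problems by means of barrier algorithms. TOP 29:417–441

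Boyd S, Vandenberghe L (2004) Convex optimization. Cambridge University Press, Cambridge

Byrd RH, Liu G, Nocedal J (1998) On the local behavior of an interior point method for nonlinear programming. In: Numerical analysis 1997. Addison Wesley Longman, Harlow, pp 37–56

Deza A, Nematollahi E, Terlaky T (2008) How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math Program 113(1):1–14

Fiacco AV, McCormick GP (1968) Nonlinear programming: sequential unconstrained minimization techniques. Wiley, New York

Gonzaga CC (1991) Large step path-following methods for linear programming, part I: barrier function method. SIAM J Optim 1(2):268–279

Hamad F, Hinder O (2026) An adaptive interior-point method with backtracking line search for convex constrained optimization. arXiv:2607.12318

Klee V, Minty GJ (1972) How good is the simplex algorithm? In: Inequalities III. Academic Press, New York, pp 159–175

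Megiddo N, Shub M (1989) Boundary behavior of interior point algorithms in linear programming. Math Oper Res 14(1):97–146

Nesterov Y (2004) Introductory lectures on convex optimization. Kluwer, Boston

Nesterov Y, Nemirovskii A (1994) Interior-point polynomial algorithms in convex programming. SIAM, Philadelphia

Powell MJD (1993) On the number of iterations of Karmarkar's algorithm for linear programming. Math Program 62:153–197

Todd MJ, Ye Y (1996) A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann Oper Res 62:233–252

Wächter A, Biegler LT (2000) Failure of global convergence for a class of interior point methods for nonlinear programming. Math Program 88(3):565–574

Wächter A, Biegler LT (2006) On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. Math Program 106(1):25–57
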